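# Back-to-Back Deterministic Identification over the ISI-Poisson Channel with an Absorbing Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

Known capacity bounds for deterministic identification (DI) over the discrete-time Poisson channel with inter-symbol interference (ISI) concern one codeword of length $n$ in an otherwise empty channel, with $K=n^\kappa$ taps and $\kappa<1$. We study codewords sent back to back, and require small errors for every choice of the neighbouring messages. We assume known taps with sum at most one (an absorbing receiver), a fixed slot duration and a fixed positive dark current. In the scale $M=n^{nR}$ we prove three results.

1. If the first tap is $p_0=n^{-o(1)}$ and the codebook may change between frames, the capacity is $1/2$ for every fixed $\kappa\ge0$. It is achieved with zero delay, that is, with each decision made at the end of its own frame.
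2. Suppose that $L$ codebooks are used cyclically and $K\le\gamma n$, with $L,\gamma$ fixed. If $p_0$ is bounded away from zero and each decision uses $n^{1+o(1)}$ consecutive outputs, the worst-case capacity is exactly $\frac12(1-\gamma/L)^+$.
3. Suppose that $\kappa>1$ and $p_0\ge e^{-\Lambda}$, where $20\le\Lambda\le(\ln n)/1600$. Over the worst such channel, the largest zero-delay code has $\ln M=\frac n2\ln n-\Theta(n\sqrt{\Lambda\ln n})$.

The last converse holds for a channel with two nonzero taps, even if the receiver observes the infinite past. On that channel, knowing the previous message reduces the loss to at most $n\Lambda+O(n\ln\ln n)$.

## 1 Introduction

In many molecular communication (MC) tasks, a receiver only has to decide whether one particular event was signalled. This is the identification problem of Ahlswede and Dueck [2]. Since molecules arrive with random delays, the standard model for a counting receiver is the discrete-time Poisson channel (DTPC) with ISI.

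Salariseddigh, Jamali, Pereg, Boche, Deppe and Schober [1] let the number of taps of this channel grow as $K=n^\kappa$, $\kappa<1$. They gave the bounds $(1-\kappa)/4$ and $3/2+\kappa$ on the DI capacity. They also optimized an effective rate that charges $n$ slots to each message, and found the optimum at $K=n/e$. Their decoder, however, observes $n+K-1$ slots in which no other codeword is present. To send one message every $n$ slots, the responses of successive codewords must overlap.

In message transmission, the receiver can decode the previous codeword and subtract it. A codebook of size $n^{nR}$ is far above Shannon capacity, so an identification receiver cannot do this. We ask how far the results of [1] extend to this setting, and what the undecoded neighbours cost.

### 1.1 Related Work on Identification Capacity

The scale $n^{nR}$ for the memoryless DTPC was established in [3]. Colomer, Deppe, Boche and Winter proved the upper bound $1/2$ in [4]. By refining galaxy codes [5], they later achieved $1/2$ on the Gaussian channel [6] and on the memoryless Bernoulli and Poisson channels [7]. Huffmann and Boche obtained $1/2$ for additive Gaussian noise with memory [8].

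For the DTPC with ISI and an absorbing receiver, Zhao, Colomer, Boche and Deppe lowered the upper bound of [1] to $(1+\kappa)/2$ [9]. Bounds for Gaussian ISI channels are given in [10]. These results concern a single block. We know of no earlier bounds for DI under interference from neighbouring blocks.

Several of our tools come from elsewhere. The codebook in Lemma 1 is an integer version of the layered codes of [5–7], with norms fixed by Behrend's pigeonhole argument [11]. Restricting blocks to subspaces to permit zero forcing is the idea of redundant precoding [12], and our determinant argument resembles that of online row sampling [13]. Theorem 2 uses a swap of messages as in symmetrization for arbitrarily varying channels [14]. Theorem 3 uses a Gaussian observation to split a distribution into weakly correlated pieces, an idea from stochastic localization [15, 16].

### 1.2 Contributions

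All statements concern absorbing receivers and known taps.

- ♦ **Every ISI rate.** If $p_0=n^{-o(1)}$ and the codebook may vary between frames, the capacity is $1/2$ for every fixed $\kappa$, including $\kappa\ge1$. No guard interval and no decoding delay are needed.
- ♦ **The price of reusing codebooks.** With a fixed number $L$ of codebooks, $K\le\gamma n$, $p_0$ bounded away from zero and observation windows of length $n^{1+o(1)}$, the worst-case capacity is $\frac12(1-\gamma/L)^+$. For one codebook, this is the loss incurred by a plain guard interval.
- ♦ **A square-root penalty.** For $p_0\ge e^{-\Lambda}$ and enough codebooks, our zero-delay codes fall short of $\frac n2\ln n$ by $O(n\sqrt{\Lambda\ln n}+n\ln\ln n)$. A two-tap example shows that this order is unavoidable when $20\le\Lambda\le(\ln n)/1600$.
- ♦ **A converse by mixtures.** Distances between pairs of inputs cannot reveal this penalty. We show instead that a neighbour, by randomizing over its own codewords, can imitate inputs that lie between them and thereby mask the message of interest.

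### 1.3 Organization

Section 2 defines the model. Section 3 states and proves the results, and Section 4 lists open questions. Two lemmas are proved in the appendices.

### 1.4 Notations

Logarithms are natural, $[\![M]\!]=\{1,\dots,M\}$, and $x^+=\max\{x,0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, TV for total variation distance, $h$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. The letters $Z,Z',Z_b$ denote fresh independent standard Gaussian vectors in $\mathbb R^n$. For a linear map $T$ and a finite-dimensional subspace $U$, $\operatorname{vol}(T|U)$ is the product of the singular values of $T$ restricted to $U$. Implied constants depend only on parameters declared fixed.

## 2 System Model and Preliminaries

### 2.1 System Model

Fix a slot duration $T_s>0$, a dark current $\lambda>0$, and release rate limits $P_{\max},P_{\rm avg}>0$. Put $A=\min\{P_{\max},P_{\rm avg}\}$. The taps $p_0,\dots,p_{K-1}\ge0$ are known to both terminals and may depend on $n$. The receiver is absorbing, so $\sum_kp_k\le1$.

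Given the input $(x_t)_{t\in\mathbb Z}$, the outputs are independent, with

$$Y_t\sim\operatorname{Pois}\big(\lambda+T_s(Hx)_t\big),\qquad (Hx)_t=\sum_{k=0}^{K-1}p_kx_{t-k}.\tag{1}$$

The operator $H$ increases neither the Euclidean norm nor the supremum norm. Frame $b\in\mathbb Z$ consists of the slots $(b-1)n+1,\dots,bn$.

### 2.2 Back-to-Back DI Coding for the DTPC

**Definition 1 (Stream code).** An $(n,M,e_1,e_2)$ stream code assigns to each frame $b$ a codebook $\mathcal C_b=\{c_{b,i}\}_{i\in[\![M]\!]}\subset[0,P_{\max}]^n$ and decoding events $\{\mathcal T_{b,j}\}_{j\in[\![M]\!]}$. The entries of each codeword average at most $P_{\rm avg}$. A message sequence $(i_b)_{b\in\mathbb Z}$ is sent by placing $c_{b,i_b}$ in frame $b$. For every message sequence, every $b$ and every $j\ne i_b$, we require

$$\Pr(Y\notin\mathcal T_{b,i_b})\le e_1,\qquad \Pr(Y\in\mathcal T_{b,j})\le e_2.$$

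The code has:

- *period* $L$ if $c_{b+L,i}=c_{b,i}$ for all $b,i$;
- *window* $N$ if each $\mathcal T_{b,j}$ depends on at most $N$ consecutive outputs;
- *zero delay* if each $\mathcal T_{b,j}$ depends only on $(Y_t)_{t\le bn}$.

A rate $R$ is achievable in a class of codes if, for all $e_1,e_2>0$ and all large $n$, the class contains a code with $M\ge n^{nR}$. The capacity is the supremum of the achievable rates.

A stream code also gives a code for an isolated codeword, because the receiver can add the molecules of fixed neighbours itself.

In the converse statements, $e_1,e_2$ are fixed and $\theta=1-e_1-e_2>0$. The squared Bhattacharyya coefficient of two product Poisson laws with means $\mu_t,\mu'_t$ is $\exp(-\sum_t(\sqrt{\mu_t}-\sqrt{\mu'_t})^2)$. Hence their TV distance is at most $\|\mu-\mu'\|/(2\sqrt\lambda)$ when all means are at least $\lambda$. With $\delta_0=\theta\sqrt\lambda/T_s$, the output laws of two inputs $x,x'$ on any set of slots therefore satisfy

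$$\mathrm{TV}>\theta/2\quad\Longrightarrow\quad\|H(x-x')\|>\delta_0\ \text{ on those slots}.\tag{2}$$

## 3 Back-to-Back DI Capacity of the DTPC

### 3.1 Main Results

**Theorem 1.** *Fix $D\ge0$. Suppose that $L\le n^D$, $K\le Ln$ and $p_0\ge e^{-\Lambda}$, where $0<\Lambda\le\frac12\ln n$. For large $n$ there is a zero-delay stream code with period $L$, window $Ln$, errors $O(1/\ln n)$, and*

$$\ln M\ \ge\ \Big(1-\frac{K-1}{Ln}\Big)\,n\Big(\sqrt{\tfrac12\ln n}-\sqrt\Lambda\Big)^2-O(n\ln\ln n).\tag{3}$$

*Conversely, every stream code has $\ln M\le\frac n2\ln n+O(n)$.*

The bound (3) has two losses, one due to the period and one due to $\Lambda$. The next two theorems show that neither can be removed.

**Theorem 2.** *Fix integers $0<r<q$. There are positive numbers $f_0,\dots,f_r$ with sum one and the following property. If $q$ divides $Ln$ and the nonzero taps are $p_{kLn/q}=f_k$, then every stream code with period $L$ and window $N$, with any delay, has*

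$$\ln M\le\Big(1-\frac rq\Big)\frac n2\ln(N+Ln)+O(n).$$

**Theorem 3.** *Let the nonzero taps be $p_0=e^{-\Lambda}$ and $p_n=1-p_0$, where $20\le\Lambda\le(\ln n)/1600$. For large $n$, every zero-delay stream code, with no restriction on period or window, has*

$$\ln M\le\frac n2\ln n-\frac n{40}\sqrt{\Lambda\ln n}.$$

The achievability is proved in Section 3.2 and the converses in Section 3.3.

**Corollary 1 (Every ISI rate).** *If $K\le n^\kappa$ for a fixed $\kappa\ge0$ and $p_0=n^{-o(1)}$, the capacity of stream codes is $1/2$. It is achieved with zero delay, and with a single codebook if $\kappa<1$.*

*Proof.* Apply Theorem 1 with $\Lambda=o(\ln n)$. Take $L=1$ if $\kappa<1$, and $L=\lceil n^\kappa\rceil$ otherwise. ∎

**Corollary 2 (Finitely many codebooks).** *Fix $L$ and $\gamma>0$, and consider codes with period $L$ and window $n^{1+o(1)}$. The infimum of their capacity, over tap sequences with $K\le\gamma n$ and $\inf_np_0>0$, is $\frac12(1-\gamma/L)^+$.*

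*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $r/q<\min\{1,\gamma/L\}$ and place $f_k$ at delay $k\lfloor Ln/q\rfloor$. Theorem 2, applied to the $n$ divisible by $q$, bounds the capacity by $\frac12(1-r/q)$. Now let $r/q\to\min\{1,\gamma/L\}$. ∎

For one codebook and the memory length $K=n/e$ singled out in [1], the value is $\frac12(1-1/e)$. Here $T_s$ is fixed, as in the capacity theorem of [1].

**Corollary 3 (Square-root law).** *Fix $\kappa>1$ and $e_1,e_2>0$ with $e_1+e_2<1$. Let $20\le\Lambda\le(\ln n)/1600$, and let $M^*(p)$ be the largest size of a zero-delay stream code for the taps $p$. Then*

$$\min_{p:\ K\le n^\kappa,\ p_0\ge e^{-\Lambda}}\ln M^*(p)=\frac n2\ln n-\Theta\big(n\sqrt{\Lambda\ln n}\big).$$

*Proof.* Combine Theorem 1, for $L=\lceil n^\kappa\rceil$, with Theorem 3. ∎

**Remark 1 (Value of the previous message).** On the channel of Theorem 3, a receiver that is told the previous message can subtract its mean contribution. The decoder of Section 3.2, with the codebook of Lemma 1 for $V=\mathbb R^n$ and $\mu=e^\Lambda\ln n$, then gives

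$$\ln M\ge n\big(\tfrac12\ln n-\Lambda\big)-O(n\ln\ln n).\tag{4}$$

For $p_0=n^{-\alpha}$ with $0<\alpha<1/1600$, the difference is of first order. The rate $\frac12-\alpha$ is achievable with the previous message, while without it the zero-delay capacity is at most $\frac12-\sqrt\alpha/40$.

**Remark 2 (Pairwise distances do not suffice).** On the same channel, put $a=p_0/p_n<1/2$ and suppose that all codebooks have minimum distance at least $d$. Take two streams that differ in frame $0$, and let $v_b$ be their difference in frame $-b$. If $\|av_b+v_{b+1}\|<ad$ for all $b\ge0$, then inductively $d\le\|v_{b+1}\|\le2a\|v_b\|$, which is impossible. So their images under $H$, up to the end of frame $0$, are at least $p_0d$ apart. With $d=e^\Lambda\ln n$, all such pairs are distinguishable at the code size (4).

### 3.2 Achievability

The proof has two steps. **Step 1:** We choose for each frame a large subspace whose signals can be estimated linearly, with zero delay, whatever the other frames contain. **Step 2:** We place in that subspace a codebook that can be tested with a few linear functionals. We use two lemmas.

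**Lemma 1.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $d$, and let $\mu\ge1$. For large $n$ there is a set $\mathcal D\subset V\cap[-A/2,A/2]^n$ with*

$$\ln|\mathcal D|\ge d\ln(\sqrt n/\mu)-O(n\ln\ln n)$$

*and the following property. Each $c\in\mathcal D$ has at most $\ln n$ unit test vectors $u\in V$ such that, for every other $c'\in\mathcal D$, one of them satisfies $\langle u,c-c'\rangle\ge\mu$.*

The proof is in Appendix A.

**Lemma 2.** *Let $E_1,\dots,E_m$ be disjoint finite intervals of slots, in increasing order, and let $U_b\subset\mathbb R^{E_b}$ be subspaces. Let $P_b$ be the projection onto the slots up to $\max E_b$. If $p_0>0$ and $0<\eta<1$, there are subspaces $V_b\subset U_b$ such that*

$$\|P_bH(x_1+\dots+x_b)\|\ge\eta\|x_b\|\quad\text{for all } b \text{ and all } x_1\in V_1,\dots,x_b\in V_b,\tag{5}$$

$$\ln(1/\eta)\sum_b(\dim U_b-\dim V_b)\le-\sum_b\ln\operatorname{vol}(P_bH|U_b).\tag{6}$$

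*Proof.* We choose the subspaces in order. Put $W_b=V_1\oplus\dots\oplus V_b$ and $\Gamma_b=\operatorname{vol}(P_bH|W_b)$, with $\Gamma_0=1$. Then $0<\Gamma_b\le1$.

Let $\Pi$ be the projection onto the orthogonal complement of $P_bHW_{b-1}$. Let $V_b$ be spanned by the right singular vectors of $\Pi P_bH|U_b$ with singular values at least $\eta$. This gives (5).

Put $r_b=\dim U_b-\dim V_b$. We compute $\Gamma'=\operatorname{vol}(P_bH|W_{b-1}\oplus U_b)$ as base times height in two ways. First,

$$\Gamma'=\operatorname{vol}(P_bH|W_{b-1})\operatorname{vol}(\Pi P_bH|U_b)\le\Gamma_b\,\eta^{r_b}.$$

Second, let $\Pi'$ project onto the orthogonal complement of $P_bHU_b$. That space is supported on $E_b$, so $P_{b-1}\Pi'=P_{b-1}$. Hence

$$\Gamma'=\operatorname{vol}(P_bH|U_b)\operatorname{vol}(\Pi'P_bH|W_{b-1})\ge\operatorname{vol}(P_bH|U_b)\,\Gamma_{b-1}.$$

Multiplying over $b$ and using $\Gamma_m\le1$ gives (6). ∎

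#### Codebook construction

Lemma 2 starts from an empty channel, and it controls only the total dimension over many frames. We therefore divide the spectrum into bands, let each band empty once per period, and stagger the bands so that every frame receives its share.

*Bands.* Put $J=\lceil n^{1/10}\rceil$ and $F=\lceil n^{3/5}\rceil$. For $\nu\in[\![J]\!]$, band $\nu$ is $\{\omega:(\nu-1)\pi/J\le|\omega|<\nu\pi/J\}$. Call a frequency *interior* if it is at least $n^{-1/5}$ from every band edge.

Let $\hat g_\nu$ be the circular convolution of the indicator of band $\nu$ with the probability density proportional to $\cos^{2F}(\omega/2)$. It is the frequency response of a real even filter $g_\nu$ supported on $[-F,F]$. Moreover, $\hat g_\nu\ge0$ and $\sum_\nu\hat g_\nu=1$. The mean of $\cos^{2F}$ is at least $1/(2F+1)$, and $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$. Hence, at interior frequencies of band $\nu'$,

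$$|\hat g_\nu(\omega)-\mathbf 1_{\nu=\nu'}|\le\xi:=(2F+1)e^{-n^{1/5}/4}.$$

The number $\xi$ decays faster than any power of $n$.

*One cycle.* Put $N_0=Ln-K+1$. For $b\in[\![L]\!]$, let $n_b$ be the number of slots of frame $b$ that lie in $[1,N_0]$. Remove the first $F$ and last $F$ of these slots, and call the remainder $E_b$.

Let $U_{\nu,b}$ consist of the real vectors on the $n_b$ slots that vanish outside $E_b$ and whose length-$n_b$ discrete Fourier transform is supported on interior frequencies of band $\nu$. If $E_b$ is empty, this space is zero. For fixed $b$ these spaces are orthogonal. Counting frequencies and constraints gives

$$\dim U_{\nu,b}\le2n/J,\qquad\sum_\nu\dim U_{\nu,b}\ge n_b-O(n^{9/10}).$$

On these vectors, linear and cyclic convolution with $g_\nu$ agree. Therefore $g_\nu*x$ stays within the frame, and

$$\|g_\nu*x-\mathbf 1_{\nu=\nu'}x\|\le\xi\|x\|\qquad(x\in U_{\nu',b}).\tag{7}$$

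Define $\eta$ by $\ln(1/\eta)=\sqrt{\frac12\Lambda\ln n}$, so that $\eta\ge n^{-1/2}$. Apply Lemma 2 to each band separately, obtaining $V_{\nu,b}\subset U_{\nu,b}$.

On $\mathbb R^{E_b}$, the map $P_bH$ is a triangular contraction with diagonal $p_0$. The Hadamard–Fischer inequality gives $\prod_\nu\operatorname{vol}(P_bH|U_{\nu,b})\ge p_0^{|E_b|}\ge e^{-\Lambda n_b}$. Summing (6) over the bands, we obtain

$$\frac1L\sum_{\nu,b}\dim V_{\nu,b}\ge\frac{N_0}{L}\Big(1-\frac{\Lambda}{\ln(1/\eta)}\Big)-O(n^{9/10}).\tag{8}$$

*Staggering.* Let band $\nu$ repeat its cycle with an offset of $s_\nu$ frames. Frame $b$ then has the signal space

$$\mathcal V_b=\sum_\nu V_{\nu,\,b-s_\nu}\subset\mathbb R^n,$$

where the second index is taken modulo $L$ and each space is translated to frame $b$. By (7) and the symmetry of $g_\nu$, unit vectors from different summands have inner product at most $2\xi$ in absolute value. So the sum is direct, and its components satisfy

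$$\tfrac12\sum_\nu\|x_\nu\|^2\le\Big\|\sum_\nu x_\nu\Big\|^2\le2\sum_\nu\|x_\nu\|^2.\tag{9}$$

Choose the offsets independently and uniformly modulo $L$. Then $\dim\mathcal V_b$ is a sum of $J$ independent terms in $[0,2n/J]$, and its mean is the left side of (8). By Hoeffding's inequality, it falls $n/\ln n$ below its mean with probability at most $\exp(-J/(2\ln^2n))<1/L$. Hence some choice of offsets gives, for every $b$,

$$\dim\mathcal V_b\ge\frac{N_0}{L}\Big(1-\frac{\Lambda}{\ln(1/\eta)}\Big)-O\Big(\frac n{\ln n}\Big).$$

*Codewords.* Apply Lemma 1 to $\mathcal V_b$ with $\mu=\eta^{-1}\ln n$, and trim the resulting sets $\mathcal D_b$ to a common size $M$. Then

$$\ln M\ge\frac{N_0}{L}\Big(1-\frac{\Lambda}{\ln(1/\eta)}\Big)\Big(\frac12\ln n-\ln\frac1\eta\Big)-O(n\ln\ln n),$$

which is (3).

#### Encoding

In frame $b$, send $\frac A2\mathbf 1+x_b$, where $x_b\in\mathcal D_b$ represents the message. All entries lie in $[0,A]$, so both input constraints hold. Write $x$ for the stream of the vectors $x_b$, and $x=\sum_\nu x^{(\nu)}$ for its decomposition into bands.

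#### Decoding

Fix a frame $b$ and a unit vector $u\in\mathcal V_b$. Let $u_\nu$ be the orthogonal projection of $u$ onto the $\nu$-th summand. By (9), $\sum_\nu\|u_\nu\|^2\le2$.

By (5), there is a vector $w_\nu$ with $\|w_\nu\|\le\|u_\nu\|/\eta$ such that, for every stream,

$$\langle w_\nu,Hx^{(\nu)}\rangle=\langle u_\nu,x_b^{(\nu)}\rangle.$$

It can be taken to be supported between the start of the first interval $E$ of the band's current cycle and the end of its interval in frame $b$. Later frames do not contribute, by causality. Earlier cycles do not contribute, because $N_0+K-1=Ln$.

Put $w=\sum_\nu g_\nu*w_\nu$. The margins of $F$ slots ensure that $w$ is supported on the frames $b-L+1,\dots,b$. Since $\sum_\nu\hat g_\nu^2\le1$, the Cauchy–Schwarz inequality gives $\|w\|^2\le2/\eta^2$.

By (7), the sequence $g_\nu*x^{(\nu')}-\mathbf 1_{\nu=\nu'}x^{(\nu')}$ has supremum norm $O(\xi\sqrt n)$. The $\ell_1$-norm of $w_\nu$ is polynomially bounded in $n$. Therefore, uniformly over all streams,

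$$\langle w,Hx\rangle=\sum_{\nu,\nu'}\langle w_\nu,H(g_\nu*x^{(\nu')})\rangle=\langle u,x_b\rangle+o(1).\tag{10}$$

With $\bar y=\lambda+\frac12T_sA\sum_kp_k$, define $S_u=T_s^{-1}\sum_tw_t(Y_t-\bar y)$. The decoder accepts $c\in\mathcal D_b$ if $|S_u-\langle u,c\rangle|\le\mu/2$ for every test vector $u$ of $c$. It has zero delay and window $Ln$.

#### Error Analysis

By (10), $\mathbb ES_u=\langle u,x_b\rangle+o(1)$. The outputs are independent with variance at most $\lambda+T_sA$, so $\operatorname{Var}S_u=O(\eta^{-2})$. Chebyshev's inequality gives

$$\Pr\big(|S_u-\langle u,x_b\rangle|\ge\mu/2\big)=O(1/\ln^2n).$$

A union bound over the test vectors bounds the type I error by $O(1/\ln n)$. If $x_b\ne c$, some test vector has $\langle u,c-x_b\rangle\ge\mu$, so the type II error is $O(1/\ln^2n)$. Both bounds hold for every message sequence. ∎

### 3.3 Converse Proof

#### The upper bound in Theorem 1

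Compare two streams that differ in a single frame. Their output laws are at TV distance at least $\theta$. By (2) and $\|H\|\le1$, every codebook is $\delta_0$-separated. It lies in a ball of radius $P_{\max}\sqrt n$, so $M\le(1+2P_{\max}\sqrt n/\delta_0)^n$. ∎

#### Proof of Theorem 2

The Gaussian binomial theorem gives

$$\prod_{l=0}^{r-1}\big(1+e^{\mathrm i\pi(2l-r+1)/q}\zeta\big)=\sum_{k=0}^r\zeta^k\prod_{l=1}^k\frac{\sin((r-l+1)\pi/q)}{\sin(l\pi/q)}.$$

Since $r<q$, all coefficients are positive. Normalize them to obtain $f(\zeta)=\sum_kf_k\zeta^k$ with $f(1)=1$. The $r$ roots of $f$ are distinct, and each satisfies $\zeta^q=\varsigma:=(-1)^{q+r-1}$.

Identify $\mathbb R^{Ln}$ with the sequences satisfying $v_{t+Ln}=\varsigma v_t$, and let $\tilde H$ be the action of $H$ on them. On this space, the shift by $Ln/q$ is diagonalizable over $\mathbb C$. Each solution of $\zeta^q=\varsigma$ is an eigenvalue of multiplicity $Ln/q$. Thus $\tilde H$ is a contraction of rank $(1-r/q)Ln$.

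Let $x,x'\in\mathbb R^{Ln}$ encode two different $L$-tuples of messages. If $\varsigma=1$, compare the streams $\cdots xxx\cdots$ and $\cdots x'x'x'\cdots$. If $\varsigma=-1$, compare $\cdots xx'xx'\cdots$ and $\cdots x'xx'x\cdots$. In both cases the difference is the sequence identified with $x-x'$.

Some decoding event distinguishes the two streams using $N$ consecutive outputs. By (2),

$$\lceil N/(Ln)\rceil\,\|\tilde H(x-x')\|^2>\delta_0^2.$$

The $M^L$ points $\tilde Hx$ lie in a ball of radius $P_{\max}\sqrt{Ln}$ in the range of $\tilde H$. Comparing volumes gives

$$M^L\le\big(1+2P_{\max}\sqrt{N+Ln}/\delta_0\big)^{(1-r/q)Ln}.\qquad∎$$

#### Proof of Theorem 3

The proof has two steps. **Step 1:** We show that mixtures of codewords from a large codebook can imitate a random input that hides small shifts. **Step 2:** We place such inputs in the preceding frames, and show that they leave too little information about the current message.

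For $x\in[0,P_{\max}]^n$, let $\mathsf W_x=\bigotimes_t\operatorname{Pois}(\lambda+T_sx_t)$. For a codebook $\mathcal C$, define the *imitation error*

$$\varepsilon_{\mathcal C}(x)=\min_\pi\mathrm{TV}\Big(\mathsf W_x,\ \sum_{c\in\mathcal C}\pi(c)\mathsf W_c\Big),$$

where $\pi$ ranges over the distributions on $\mathcal C$.

Put $\sigma=1/(\sqrt n\ln n)$. Let $X$ be a random vector in $[0,P_{\max}]^n$. For $u\ge0$, put $s=\sigma e^u$ and $G=X+sZ$, and define

$$\Delta_X(u)=\frac{h(X+sZ)-h(X+\sigma Z)}n,\qquad X^{(u)}=\mathbb E[X\mid G],$$

$$\phi_X(u)=\frac1n\,\mathbb E\big\|\mathrm{Id}-s^{-2}\operatorname{Cov}(X\mid G)\big\|_F^2.$$

A small value of $\Delta_X(u)$ means that $X$, seen at resolution $\sigma$, hides shifts of size $\sigma e^u$ per coordinate.

**Lemma 3.** *For large $n$, the following hold for every such $X$.*

*(a) If $0\le u\le v$, then $\big|\Delta_X(v)-\Delta_X(u)-\int_u^v\phi_X\big|\le\frac12$.*

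*(b) For every $u\ge0$, $\Delta_{X^{(u)}}(u)\le u\,\phi_X(u)+2$.*

*(c) For all $u\in[0,\frac15\ln n]$ outside a set of measure at most one, and for every $\mathcal C$,*

$$\mathbb E\,\varepsilon_{\mathcal C}(X^{(u)})\le\mathbb E\,\varepsilon_{\mathcal C}(X)+n^{-1/11}.$$

The proof is in Appendix B. Call $u\in[0,\frac15\ln n]$ *regular* for $X$ if it lies outside the exceptional set in (c).

**Lemma 4.** *Let $\sqrt{\ln n}/40\le\ell\le(\ln n)/1600$. Suppose that $\mathcal C\subset[0,P_{\max}]^n$ is $\delta_0$-separated and $\ln|\mathcal C|\ge n(\frac12\ln n-\ell)$. For large $n$ there is a random vector $X$ in $[0,P_{\max}]^n$ with*

$$\mathbb E\,\varepsilon_{\mathcal C}(X)\le n^{-1/11}\ln n,\qquad\Delta_X(3\ell)\le\frac52+\frac{48\ell^2}{\ln n}.$$

*Proof.* Start with $X$ uniform on $\mathcal C$, so that $\varepsilon_{\mathcal C}(X)=0$. By Markov's inequality, nearest-neighbour decoding of $X+\sigma Z$ fails with probability $O(1/\ln^2n)$. Separation gives $\ln|\mathcal C|=O(n\ln n)$, so Fano's inequality yields

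$$h(X+\sigma Z)\ge\ln|\mathcal C|+n\ln\sigma-O(n)\ge-n(\ell+\ln\ln n+O(1)).$$

Also $h(X+sZ)\le O(n)$ for $s\le1$. By Lemma 3(a), the integral of $\phi_X$ over $[0,\frac15\ln n]$ is at most $2\ell$.

The regular points of $[3\ell,\frac15\ln n]$ have measure at least $\frac16\ln n$. So one of them, $v$, has

$$\phi_X(v)\le\beta:=12\ell/\ln n.$$

Replace $X$ by $X^{(v)}$. Then repeat the following step for as long as possible. If the current $X$ has a regular point $v'\in[3\ell,v-1]$ with $\phi_X(v')\le\beta$, replace $X$ by $X^{(v')}$ and $v$ by $v'$.

There are at most $\ln n$ replacements, so Lemma 3(c) gives the first claim.

For the final pair $(X,v)$, Lemma 3(b) gives $\Delta_X(v)\le\beta v+2$. Since the process has stopped, $\phi_X>\beta$ at all regular points of $[3\ell,v-1]$. Hence $\int_{3\ell}^v\phi_X\ge\beta(v-3\ell-2)$. Lemma 3(a) now gives

$$\Delta_X(3\ell)\le\beta(3\ell+2)+\tfrac52\le4\beta\ell+\tfrac52.\qquad∎$$

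We turn to Step 2. Put $\ell=\sqrt{\Lambda\ln n}/40$. The assumptions on $\Lambda$ imply $\Lambda\le\ell$ and place $\ell$ in the range of Lemma 4. Suppose, for a contradiction, that a zero-delay code has $\ln M\ge n(\frac12\ln n-\ell)$.

*Choice of inputs.* Put $s_0=\sigma e^{3\ell}$ and partition $[0,P_{\max}]^n$ into cubes of side $s_0$. One cube contains a subset $\mathcal C'\subset\mathcal C_0$ with

$$\ln|\mathcal C'|\ge n(2\ell-\ln\ln n-O(1))\ge\tfrac32\ell n.\tag{11}$$

Let $X_0$ be uniform on $\mathcal C'$. Let $\bar X_0$ be its displacement from a corner of that cube, so that $\|\bar X_0\|\le s_0\sqrt n$.

Put $a=p_0/p_n\le e^{-(\Lambda-1)}$ and $B=\lceil3\ell/(\Lambda-1)\rceil$. Then

$$B\le5\ell/\Lambda\le\ln n,\qquad a^B\|\bar X_0\|\le1/\ln n.\tag{12}$$

For $b\in[\![B]\!]$, let $X_b$ be given by Lemma 4 for $\mathcal C_{-b}$, with $X_0,\dots,X_B$ independent. We regard $X_b$ as the input of frame $-b$, and fix arbitrary codewords in all other frames. In particular, $X_{B+1}$ is a constant. In frame $-b$, the signal $Hx$ equals $p_nO_b$, where

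$$O_b=aX_b+X_{b+1},\qquad0\le b\le B.$$

*The code forces separation.* Call a realization *good* if $\varepsilon_{\mathcal C_{-b}}(X_b)\le\theta/(8B)$ for all $b\in[\![B]\!]$. By Markov's inequality, this has probability $1-o(1)$.

The channel can be generated by drawing counts from $\mathsf W_x$ in each frame and then delaying each molecule by $n$ slots with probability $p_n$. Therefore the output law of a good realization is within TV distance $\theta/8$ of a mixture of output laws of valid streams, all carrying $X_0$ in frame $0$. The error guarantees hold for such mixtures.

Consider two good realizations with different $X_0$. Since the delay is zero, their output laws up to the end of frame $0$ are at TV distance at least $3\theta/4$. By (2), their vectors $O=(O_0,\dots,O_B)$ are more than $\delta_0$ apart. Thus, on good realizations, any approximation of $O$ within $\delta_0/2$ determines $X_0$.

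*A lower bound on information.* Define

$$R_b=X_b-(-a)^b\bar X_0+\sigma Z_b,\qquad b\in[\![B]\!].$$

Up to known constants,

$$\begin{aligned}R_1&=O_0+\sigma Z_1,\\ aR_b+R_{b+1}&=O_b+\sigma(aZ_b+Z_{b+1})\qquad(1\le b<B),\\ aR_B&=O_B+(-a)^{B+1}\bar X_0+a\sigma Z_B.\end{aligned}$$

By (12), the total mean square error of this approximation of $O$ is $O(B/\ln^2n)=o(1)$. Hence $X_0$ can be recovered from $R_1,\dots,R_B$ with error probability $o(1)$. Fano's inequality and (11) give

$$I(X_0;R_1,\dots,R_B)\ge\big(\tfrac32-o(1)\big)\ell n.\tag{13}$$

*An upper bound on information.* Put $\Xi_b=-(-a)^b\bar X_0$. Adding independent noise increases entropy, so

$$\begin{aligned}I(X_0;R_b)&\le h(X_b+\Xi_b+s_0Z)-h(X_b+\sigma Z)\\&=I(\Xi_b;X_b+\Xi_b+s_0Z)+n\Delta_{X_b}(3\ell)\\&\le n\big(\tfrac12+\tfrac52+48\ell^2/\ln n\big)=n(3+0.03\Lambda).\end{aligned}$$

The last line uses Lemma 4 and the bound $I(\Xi_b;\Xi_b+s_0Z)\le\mathbb E\|\Xi_b\|^2/(2s_0^2)\le n/2$.

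The $R_b$ are independent given $X_0$. By (12) and $\Lambda\ge20$,

$$I(X_0;R_1,\dots,R_B)\le\frac{5\ell}\Lambda\,n(3+0.03\Lambda)\le0.9\,\ell n.$$

This contradicts (13) and proves Theorem 3. ∎

## 4 Summary and Future Directions

For absorbing receivers with $p_0=n^{-o(1)}$, the DI capacity $1/2$ survives back-to-back transmission, zero delay and any polynomial memory length, provided that the codebook may vary between frames. Two examples limit further improvement. With windows of length $n^{1+o(1)}$, reusing a fixed number of codebooks can cost as much as one guard interval per period. With zero delay, a single strong echo can cost order $n\sqrt{\Lambda\ln n}$ nats, however the codebooks vary.

The following questions remain open.

- **The constant.** For small $\Lambda/\ln n$, the coefficient in Corollary 3 lies between $1/40$ and about $\sqrt2$. We have not tried to optimize the converse.
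- **Long windows.** Theorem 2 weakens as $N$ grows. We do not know whether Corollary 2 holds for unlimited windows.
- **Transparent receivers.** The model of [1] also permits $\sum_kp_k$ to grow with $n$. Our results do not cover that case.

## Appendix A: Proof of Lemma 1

If $d<n/\ln n$ or $2\mu>\sqrt n/\ln^2n$, the set $\mathcal D=\{0\}$ suffices. Otherwise, let $Q\ge2$ be the largest power of two with $\mu Q\le\sqrt n/\ln^2n$. Define $Q_0=1$ and $Q_l=\min\{2Q_{l-1}^2,Q\}$. Then $Q_m=Q$ for some $m=O(\ln\ln n)$.

By a volume comparison, a ball of radius $2\sqrt d$ contains at most $11^d$ points of $\mathbb Z^d$. So $\mathbb Z^d$ can be coloured greedily with $11^d$ colours such that distinct points of one colour are more than $2\sqrt d$ apart.

Classify the vectors $c\in\{0,\dots,Q-1\}^d$ by the following data, for all $l\in[\![m]\!]$:

- the colour of $\lfloor c/Q_{l-1}\rfloor$;
- the integer $\|c\bmod Q_l\|^2$.

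Both operations are coordinatewise. There are at most $(11^dn^2)^m$ classes, so one class has at least $Q^de^{-O(n\ln\ln n)}$ elements.

Take $c\ne c'$ in this class, and let $l\ge1$ be least with $\lfloor c/Q_l\rfloor=\lfloor c'/Q_l\rfloor$. The quotients by $Q_{l-1}$ are distinct and have the same colour. Hence

$$\|c-c'\|\ge2\sqrt d\,Q_{l-1}-\sqrt d\,Q_{l-1}=\sqrt d\,Q_{l-1}.$$

The remainders $z=c\bmod Q_l$ and $z'=c'\bmod Q_l$ have equal norms, and $z-z'=c-c'$. Therefore $z\ne0$ and

$$\Big\langle\frac z{\|z\|},c-c'\Big\rangle=\frac{\|c-c'\|^2}{2\|z\|}\ge\frac{dQ_{l-1}^2}{2Q_l\sqrt d}\ge\frac{\sqrt d}4.$$

Use the normalized nonzero remainders of $c$ as its test vectors, and scale the class by $4\mu/\sqrt d$. The margin becomes $\mu$, and all points have norm at most $4\mu Q\le4\sqrt n/\ln^2n$.

Finally, map $\mathbb R^d$ onto $V$ by a uniformly random linear isometry. By concentration on the sphere, a given coordinate of a given point exceeds $A/2$ in absolute value with probability at most $2\exp(-A^2\ln^3n/128)$. So some isometry places at least half of the points in $[-A/2,A/2]^n$. These points form $\mathcal D$. ∎

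## Appendix B: Proof of Lemma 3

Let $\rho$ be the density of $G=X+sZ$, and put $m(g)=\mathbb E[X\mid G=g]$. Differentiating $\rho$ gives

$$m(g)=g+s^2\nabla\ln\rho(g),\qquad\Sigma(g):=\nabla m(g)=s^{-2}\operatorname{Cov}(X\mid G=g)\succeq0.$$

**Part (a).** Let $\mathcal J=\mathbb E\|\nabla\ln\rho(G)\|^2$, so that $0\le s^2\mathcal J\le n$. We use de Bruijn's identity and the formula for the derivative of Fisher information along the heat flow [17]:

$$\frac{dh(G)}{d(s^2)}=\frac{\mathcal J}2,\qquad\frac{d\mathcal J}{d(s^2)}=-\mathbb E\|\nabla^2\ln\rho(G)\|_F^2.$$

Since $d(s^2)/du=2s^2$ and $s^2\nabla^2\ln\rho=\Sigma-\mathrm{Id}$, these give

$$\frac d{du}\Big(h(G)-\frac{s^2\mathcal J}2\Big)=n\phi_X(u).$$

Integration proves (a).

**Part (b).** We first show that, for square-integrable vectors with $\mathbb E\|U-U'\|^2\le n\varrho^2$,

$$h(U+\varrho Z)\le h(U'+\varrho Z)+\tfrac n2\ln3.\tag{14}$$

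Indeed, by the chain rule,

$$I(U;U+\varrho Z)\le I(U';U'+\varrho Z')+h(U+\varrho Z\mid U'+\varrho Z')-h(\varrho Z).$$

The vector $U-U'+\varrho Z-\varrho Z'$ has mean square at most $3n\varrho^2$. So the last two terms contribute at most $\frac n2\ln3$, which proves (14).

Since $\mathbb E\|X-X^{(u)}\|^2\le ns^2$, (14) gives

$$h(X^{(u)}+sZ')\le h(G)+\tfrac n2\ln3.\tag{15}$$

Put $\epsilon=e^{-u}=\sigma/s$ and $\Psi(g)=(1-\epsilon)m(g)+\epsilon g$. This map is the gradient of a smooth strongly convex function, so it is a diffeomorphism. Also $\mathbb E\|\Psi(G)-X^{(u)}\|^2=\epsilon^2s^4\mathcal J\le n\sigma^2$. By (14) and a change of variables,

$$\begin{aligned}h(X^{(u)}+\sigma Z')+\tfrac n2\ln3&\ge h(\Psi(G))\\&=h(G)+\mathbb E\ln\det\big((1-\epsilon)\Sigma(G)+\epsilon\,\mathrm{Id}\big).\end{aligned}\tag{16}$$

For an eigenvalue $\alpha\ge0$ of $\Sigma$, put $y=-\ln((1-\epsilon)\alpha+\epsilon)$. We claim that $y\le u(1-\alpha)^2+2/e$. If $\alpha\ge1$, then $y\le0$. If $\alpha<1$, then $0\le y\le\min\{u,\ln(1/\alpha)\}$, so

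$$y-u(1-\alpha)^2\le y\big(1-(1-\alpha)^2\big)\le2\alpha\ln(1/\alpha)\le2/e.$$

Sum over the eigenvalues and combine (15) with (16). This gives $\Delta_{X^{(u)}}(u)\le u\phi_X(u)+\ln3+2/e$, which proves (b).

**Part (c).** The TV distance to a convex set of laws is a convex function. It therefore suffices to show that, outside the exceptional set,

$$\mathbb E\,\mathrm{TV}\big(\mathbb E[\mathsf W_X\mid G],\ \mathsf W_{m(G)}\big)\le n^{-1/11}.\tag{17}$$

We prove a Gaussian version first and then transfer it to the Poisson channel. Throughout, $s\le n^{-3/10}$.

*Gaussian version.* Put $\tau=\ln^3n$, $t=s^{-2}$, $\Upsilon=X-m(G)$ and $\tilde G=\Upsilon+\tau^{-1/2}Z'$. Write $\operatorname{mmse}(t)=\mathbb E\|\Upsilon\|^2$, which is nonincreasing and at most $n/t$. Let $\mathsf D(u)$ be the expected relative entropy of the law of $\tilde G$ given $G$ with respect to $\mathcal N(0,\tau^{-1}\mathrm{Id})$.

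The I-MMSE formula [18] states that $\frac d{dt}I(X;X+t^{-1/2}Z)=\frac12\operatorname{mmse}(t)$. The precisions of independent Gaussian observations add, so

$$\mathsf D(u)=\frac\tau2\operatorname{mmse}(t)-I(X;\tilde G\mid G)\le\frac\tau2\big(\operatorname{mmse}(t)-\operatorname{mmse}(t+\tau)\big).$$

We have $t\ge t_0:=n^{3/5}$ and $|du|=dt/(2t)$. Hence

$$\int_0^{(\ln n)/5}\mathsf D(u)\,du\le\frac{\tau^2}{4t_0}\operatorname{mmse}(t_0)\le\tau^2n^{-1/5}.$$

So $\mathsf D(u)\le\tau^2n^{-1/5}$ outside a set of measure at most one. For such $u$, Pinsker's inequality bounds the expected TV distance between the two laws by $\tau n^{-1/10}$.

*Transfer to Poisson outputs.* Cap all counts at $k=\lceil\ln n\rceil$. The Poisson means are bounded, so this changes each law in (17) by less than any power of $n$. Let $\mathsf p_x$ be the capped law of one count with input $x\in[0,P_{\max}]$. Since $\lambda>0$, direct differentiation gives the pointwise bounds

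$$|\partial_x\mathsf p_x|=O(k)\,\mathsf p_x,\qquad|\partial_x^2\mathsf p_x|=O(k^2)\,\mathsf p_x.\tag{18}$$

Given $G$, write $m_i$ for the coordinates of $m(G)$. Process each $\tilde G_i$ independently by drawing a count from

$$\mathsf p_{m_i}+\operatorname{sgn}(\tilde G_i)\sqrt{\frac\pi{2\tau}}\ \partial_x\mathsf p_{m_i}.$$

By (18), this is a probability distribution for large $n$. The processing maps $\mathcal N(0,\tau^{-1}\mathrm{Id})$ exactly to $\bigotimes_i\mathsf p_{m_i}$.

We have $\Upsilon_i=-s(Z_i-\mathbb E[Z_i\mid G])$, so $\Upsilon_i/s$ is subgaussian with an absolute constant. Thus $\max_i|\Upsilon_i|\le s\ln n$, except with probability smaller than any power of $n$. Condition on a pair $(X,G)$ that satisfies this bound. Then

$$\mathbb E[\operatorname{sgn}\tilde G_i\mid X,G]=\sqrt{2\tau/\pi}\,\Upsilon_i+O(\tau\Upsilon_i^2).$$

By (18) and Taylor's theorem, the law of the processed count is pointwise $(1+O(\tau\Upsilon_i^2))\,\mathsf p_{X_i}$. Its relative entropy with respect to $\mathsf p_{X_i}$ is at most its $\chi^2$-divergence, which is $O(\tau^2\Upsilon_i^4)$. Summing over $i$ and applying Pinsker's inequality, the processed vector is within TV distance $O(\sqrt n\,\tau s^2\ln^2n)$ of $\bigotimes_i\mathsf p_{X_i}$.

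Processing does not increase TV distance. The triangle inequality therefore bounds the left side of (17) by $O(n^{-1/10}\ln^5n)$, which is at most $n^{-1/11}$ for large $n$. ∎
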